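# Warm starts of a stabilized SQSDP method for perturbed nonlinear semidefinite programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stabilized sequential quadratic semidefinite programming (SQSDP) method converges quadratically near a KKT point that satisfies the strict Robinson constraint qualification and the second-order sufficient condition. Neither condition is preserved by small changes of the data. We ask whether the method still solves a slightly changed problem when it is started near the old solution. For perturbations of size $\varepsilon$, we prove quadratic convergence to the new minimizer whenever the perturbation lies outside a layer of width $O(\varepsilon^2)$ around a fixed semialgebraic set of lower dimension. The convergence constant is controlled by the relative distance to this set. In particular, a uniformly distributed perturbation of the cost and the right-hand side causes failure with probability $O(\varepsilon)$. This order is sharp: on a cubic problem in three variables, the iterates cycle with probability at least a constant times $\varepsilon$.

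**Keywords:** nonlinear semidefinite programming, stabilized SQSDP method, warm start, quadratic convergence, semialgebraic sets

## 1 Introduction

This paper concerns the nonlinear semidefinite programming (NSDP) problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad g(x)=0,\quad X(x)\succeq O, \tag{1}
$$

with $C^2$ data $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $X:\mathbb R^n\to\mathbb S^d$. Here $\mathbb S^d$ is the space of real symmetric matrices of order $d$, and $\mathbb S^d_+$ is its positive semidefinite cone.

Stabilized sequential quadratic programming (SQP) was developed for degenerate nonlinear programs [11, 12, 19], and Yamakawa and Okuno [22] carried it over to (1). Yamakawa [20] proved that a stabilized SQSDP method converges quadratically near a KKT point $v^*$ satisfying the strict Robinson constraint qualification (SRCQ) and the second-order sufficient condition (SOSC). That theorem needs neither constraint nondegeneracy nor the strong SOSC. Related local results are available for the basic SQP method [15], for Banach spaces [21], for piecewise linear-quadratic composite problems [13], and for a Gauss–Newton method for NSDP [2]. These convergence theorems treat one fixed problem.

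In applications one often solves a sequence of neighboring problems, starting each run from the previous solution. It is therefore natural to ask:

> If the SRCQ and the SOSC hold at $v^*$ and the data are slightly changed, does the method started near $v^*$ solve the new problem?

Existing results do not settle this question.

- Nondegeneracy and the strong SOSC give strong regularity of the KKT system [17], and then Newton's method converges uniformly for all small perturbations [8]. Metric regularity also suffices [1], but at local minimizers of (1) it is equivalent to strong regularity [4].
- The SRCQ and the SOSC give only robust isolated calmness [7]. Estimates under this type of condition bound the distance to the *old* solution; compare [5]. The new problem may have several KKT points near $v^*$, and they may violate both conditions.
- Genericity theorems such as [10] show that almost every perturbed problem has regular solutions. They do not say whether the method reaches one of them from $v^*$.

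Our purpose is to answer the question under the assumptions of [20]. Let $\varepsilon$ be the size of the perturbation, and let $u$ be the change that it causes in the KKT mapping at $v^*$. We prove the following.

1. For every small perturbation, the iterates reach an $O(\varepsilon)$-neighborhood of $v^*$ and stay there, with KKT residual $O(\varepsilon^2)$ (Proposition 1).
2. There is a fixed semialgebraic set $\Delta$ of lower dimension such that, if $\operatorname{dist}(u,\Delta)\ge C\varepsilon^2$, the iterates converge quadratically to the new minimizer. The convergence constant is $O(\varepsilon/\operatorname{dist}(u,\Delta))$ (Theorem 1). For uniformly distributed $u$, the probability of failure is thus $O(\varepsilon)$ (Corollary 1).
3. Failure with probability of order $\varepsilon$ does occur, with the residual remaining of order $\varepsilon^2$. It can occur even when all subproblems are convex (Theorem 2).

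To our knowledge, Theorem 1 is the first convergence theorem for an SQP-type method on perturbed NSDP problems that assumes only the SRCQ and the SOSC, and only for the unperturbed problem.

Section 2 fixes the assumptions and the class of perturbations, and Section 3 describes the method. Section 4 proves convergence, Section 5 proves sharpness, and Section 6 concludes.

We use the following notation. Matrix spaces carry the Frobenius inner product, and product spaces carry the Euclidean product norm. The closed ball with center $a$ and radius $r$ is $B(a,r)$. For a closed convex set $C$, the symbols $\mathcal P_C$, $\mathcal T_C$ and $\mathcal N_C$ denote the projection, the tangent cone and the normal cone. The Moore–Penrose inverse is marked by $\dagger$. We put

$$
\mathcal Y=\mathbb R^m\times\mathbb S^d,\quad \mathcal V=\mathbb R^n\times\mathcal Y,\quad N=\dim\mathcal V,\quad K=\{0\}\times\mathbb S^d_+,\quad K^*=\mathbb R^m\times\mathbb S^d_+,
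$$

and $G=(g,X)$. The map $J(r,p)=(r,-p)$ is a self-adjoint isometry of $\mathcal V$ with $J^2=I$.

## 2 Preliminaries

### 2.1 Optimality conditions for NSDP

For $v=(x,\lambda)\in\mathcal V$ with $\lambda=(y,Z)$, the Lagrangian of (1) is $L(v)=f(x)-\langle\lambda,G(x)\rangle$. We will compare several Lagrangians, so we use the following terminology.

**Definition 1.** A point $w=(x,\lambda)$ is a *KKT point of a differentiable function $\mathcal L$* if

$$
\nabla_x\mathcal L(w)=0,\qquad \lambda\in K^*,\qquad -\nabla_\lambda\mathcal L(w)\in K,\qquad \langle\lambda,\nabla_\lambda\mathcal L(w)\rangle=0 .
$$

The KKT points of $L$ are those of (1). The definition involves $\mathcal L$ only through $\nabla\mathcal L(w)$. If $\mathcal L$ is concave in $\lambda$, then each KKT point satisfies

$$
\mathcal L(w)=\max_{\mu\in K^*}\mathcal L(x,\mu). \tag{2}
$$

The KKT residual of (1) is

$$
\sigma(v)=\|\nabla_xL(v)\|+\|g(x)\|+\|X(x)-\mathcal P_{\mathbb S^d_+}(X(x)-Z)\| .
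$$

Because projections are nonexpansive, every problem of the form (1) satisfies

$$
\sigma(w)\le 3\|\nabla L(w)-\nabla\mathcal L(w)\|\qquad\text{whenever $w$ is a KKT point of }\mathcal L. \tag{3}
$$

Fix a KKT point $v^*=(x^*,\lambda^*)$ with $\lambda^*=(y^*,Z^*)$. Write $A=G'(x^*)$, $\mathcal A=X'(x^*)$ and $H=\nabla^2_{xx}L(v^*)$. Throughout the paper we assume the three conditions of [20].

**(A1)** The SRCQ holds: $A\mathbb R^n+\big(\mathcal T_K(G(x^*))\cap(\lambda^*)^\perp\big)=\mathcal Y$.

**(A2)** The SOSC holds: $\langle Hh,h\rangle+2\langle Z^*,(\mathcal Ah)X(x^*)^\dagger(\mathcal Ah)\rangle>0$ for all $h\ne0$ with $\langle\nabla f(x^*),h\rangle=0$ and $Ah\in\mathcal T_K(G(x^*))$.

**(A3)** The second derivatives of $f$ and $G$ are $\ell$-Lipschitz on a closed ball $U$ centered at $x^*$.

We need three known consequences.

**(F1)** By (A1), $\lambda^*$ is the only multiplier at $x^*$, and Robinson's constraint qualification holds [3]. The latter means that $\mu=0$ is the only $\mu\in K^*$ with $A^*\mu=0$ and $\langle\mu,G(x^*)\rangle=0$. It is stable in the following sense [3, 16]. If $G_i\to G$ in $C^1(U)$, then for large $i$ there are points $\hat x_i\to x^*$ with $G_i(\hat x_i)\in K$, and the qualification holds for $G_i$ at all feasible points near $x^*$.

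**(F2)** By (A2), $x^*$ is a strict local minimizer [3].

**(F3)** By (A1) and (A2), $\|v-v^*\|\le c\,\sigma(v)$ for some $c>0$ and all $v$ near $v^*$; see [20, Theorem 1] and [7].

### 2.2 Perturbed problems

With $h=x-x^*$, define

$$
f_0(x)=f(x^*)+\langle\nabla f(x^*),h\rangle+\tfrac12\langle Hh,h\rangle,\qquad G_0(x)=G(x^*)+Ah .
$$

The Lagrangian $L_0$ of the problem with data $(f_0,G_0)$ is the second-order Taylor polynomial of $L$ at $v^*$. This problem also satisfies (A1) and (A2) at $v^*$, so (F1)–(F3) apply to it.

Fix $\nu>0$ such that $B(x^*,2\nu)\subset U$ and $x^*$ is the only global minimizer of both problems within $B(x^*,2\nu)$. By (3) and (F3), there are $\varrho>0$ and $c_0\ge1$ such that the set

$$
S(u)=\{w\in B(v^*,\varrho)\,;\ w\text{ is a KKT point of }L_0+\langle Ju,\cdot\rangle\}
$$

satisfies

$$
\|w-v^*\|\le c_0\|u\|\qquad\text{for all }u\in\mathcal V\text{ and }w\in S(u). \tag{4}
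$$

**Definition 2.** A problem of the form (1) with data $(\tilde f,\tilde G)$, Lagrangian $\tilde L$ and residual $\tilde\sigma$ is an *$\varepsilon$-perturbation* of (1) if the following hold.

- The second derivatives of $\tilde f$ and $\tilde G$ are $\ell$-Lipschitz on $U$.
- The function $\tilde G-G$, and the first and second derivatives of $\tilde f-f$ and $\tilde G-G$, have norm at most $\varepsilon$ on $U$.
- The *defect* $u=J\big(\nabla\tilde L(v^*)-\nabla L(v^*)\big)$ has norm at most $\varepsilon$.

The basic example is the canonical perturbation used in [20]:

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)+\langle r,x\rangle\qquad\text{subject to}\quad G(x)+p\in K. \tag{5}
$$

Its defect is $u=(r,p)$, and it is an $\varepsilon$-perturbation when $\|u\|\le\varepsilon$.

Constants below may depend on problem (1), $v^*$, $U$, $\ell$ and $\nu$. They never depend on $\varepsilon$ or on the perturbation.

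## 3 Stabilized SQSDP method for a perturbed problem

Fix an $\varepsilon$-perturbation. At $v=(x,\lambda)$ with $\tilde\sigma(v)>0$, the stabilized subproblem with the exact Hessian is

$$
\mathrm P(v)\qquad
\begin{aligned}
&\underset{(\xi,\mu)\in\mathcal V}{\text{minimize}}&&\langle\nabla\tilde f(x),\xi\rangle+\tfrac12\langle\nabla^2_{xx}\tilde L(v)\xi,\xi\rangle+\tfrac12\tilde\sigma(v)\|\mu\|^2\\
&\text{subject to}&&\tilde G(x)+\tilde G'(x)\xi+\tilde\sigma(v)(\mu-\lambda)\in K .
\end{aligned}
$$

This problem need not be convex. Following the analysis in [20], we add the constraint $\|\xi\|\le\nu$, call the resulting problem $\mathrm Q(v)$, and take a global solution of it. We identify $(\xi,\mu)$ with the point $w=(x+\xi,\mu)$.

**Algorithm 1.**

- *Step 0.* Choose $v_0\in\mathcal V$ and set $k=0$.
- *Step 1.* If $\tilde\sigma(v_k)=0$, stop.
- *Step 2.* Let $v_{k+1}$ be a global solution of $\mathrm Q(v_k)$.
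- *Step 3.* Increase $k$ by one and return to Step 1.

For $w=(x+\xi,\mu)$, define the model Lagrangian

$$
\begin{aligned}
L_v(w)={}&\tilde f(x)+\langle\nabla\tilde f(x),\xi\rangle+\tfrac12\langle\nabla^2_{xx}\tilde L(v)\xi,\xi\rangle\\
&-\langle\mu,\tilde G(x)+\tilde G'(x)\xi\rangle-\tfrac12\tilde\sigma(v)\|\mu-\lambda\|^2 .
\end{aligned}
$$

Apart from its last term, $L_v$ is the second-order Taylor polynomial of $\tilde L$ at $v$.

For fixed $\xi$, the optimal $\mu$ in $\mathrm P(v)$ is $\mathcal P_{K^*}\big(\lambda-(\tilde G(x)+\tilde G'(x)\xi)/\tilde\sigma(v)\big)$. This is also the maximizer of $L_v(x+\xi,\cdot)$ over $K^*$, and the two optimal values differ by a constant independent of $\xi$. Hence $\mathrm Q(v)$ is equivalent to

$$
\underset{\|\xi\|\le\nu}{\text{minimize}}\ \ \max_{\mu\in K^*}L_v(x+\xi,\mu), \tag{6}
$$

and the KKT points of $\mathrm P(v)$ are those of $L_v$.

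**Remark 1.** The argument of [20] cannot be applied at a solution of the perturbed problem. The assumptions may fail there, and the resulting neighborhood need not contain $v^*$. We instead treat the perturbed problem and all its subproblems as small Lipschitz perturbations of the single semialgebraic mapping $S$. Only $L_0$ has to be semialgebraic, not the data of (1).

## 4 Local convergence of Algorithm 1

We first localize the solutions of the subproblem. The next lemma is a version of [20, Lemma 3] that is uniform in the perturbation.

**Lemma 1.** *For every $\eta>0$ there is $\delta>0$ such that the following hold for every $\varepsilon$-perturbation with $\varepsilon\le\delta$.*

*(a) If $v\in B(v^*,\delta)$ and $\tilde\sigma(v)>0$, then $\mathrm Q(v)$ has a global solution. Every global solution is a KKT point of $L_v$ and lies in $B(v^*,\eta)$.*

*(b) The perturbed problem restricted to $B(x^*,\nu)$ has a global minimizer. Every such minimizer has a Lagrange multiplier, and all the resulting KKT points of $\tilde L$ lie in $B(v^*,\eta)$.*

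*Proof.* It suffices to consider sequences $\varepsilon_i\to0$ and $v_i=(x_i,\lambda_i)\to v^*$. We normalize the perturbed objectives to equal $f(x^*)$ at $x^*$. In both cases we minimize

$$
\varphi_i(x)=\sup_{\mu\in K^*}\Big\{f_i(x)-\langle\mu,G_i(x)\rangle-\tfrac12\sigma_i\|\mu-\lambda_i\|^2\Big\}
$$

over a ball of radius $\nu$ whose center tends to $x^*$. Here $0\le\sigma_i\to0$ and $(f_i,G_i)\to(f_\infty,G_\infty)$ in $C^1(U)$. In case (a) the limit is $(f_0,G_0)$. In case (b) it is $(f,G)$, and $\sigma_i=0$.

By (F1), there are $\hat x_i\to x^*$ with $G_i(\hat x_i)\in K$, so $\varphi_i(\hat x_i)\le f_i(\hat x_i)\to f(x^*)$. Since $\varphi_i$ is lower semicontinuous, minimizers $x_i^+$ exist. Any cluster point $\bar x$ of them satisfies

$$
f_\infty(\bar x)-\langle\mu,G_\infty(\bar x)\rangle\le f(x^*)\qquad\text{for all }\mu\in K^* .
$$

Thus $G_\infty(\bar x)\in K$ and $f_\infty(\bar x)\le f(x^*)$. The choice of $\nu$ gives $\bar x=x^*$.

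The ball constraint is therefore inactive for large $i$, and the KKT conditions hold with some $\mu_i\in K^*$. This follows from the differentiability of $\varphi_i$ when $\sigma_i>0$, and from (F1) when $\sigma_i=0$. For any such $\mu_i$,

$$
\nabla f_i(x_i^+)=G_i'(x_i^+)^*\mu_i,\qquad
\langle\mu_i,G_i(x_i^+)\rangle=-\sigma_i\langle\mu_i,\mu_i-\lambda_i\rangle\le\tfrac14\sigma_i\|\lambda_i\|^2 .
$$

If $\|\mu_i\|\to\infty$ along a subsequence, then a cluster point of $\mu_i/\|\mu_i\|$ violates Robinson's qualification. Hence $\{\mu_i\}$ is bounded. Its cluster points are multipliers at $x^*$, so $\mu_i\to\lambda^*$. ∎

Next we introduce the remainders

$$
\tilde E=\tilde L-L_0-\langle Ju,\cdot\rangle,\qquad E_v=L_v-L_0-\langle Ju,\cdot\rangle .
$$

Near $v^*$, the functions $\nabla^2\tilde L$ and $\tilde\sigma$ are Lipschitz, uniformly in the perturbation. We have $\nabla\tilde E(v^*)=0$ and $\|\nabla^2\tilde E(v^*)\|=O(\varepsilon)$, and (3) gives $\tilde\sigma(v^*)\le3\varepsilon$. Moreover, $\nabla E_v(v)=\nabla\tilde E(v)$ and $\nabla^2E_v=\nabla^2\tilde E(v)-\tilde\sigma(v)\operatorname{diag}(O,I)$.

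Consequently, there are $c,\eta_0>0$ such that the following hold for $\varepsilon\le\eta_0$ and $v,w\in B(v^*,\eta_0)$, where $e=\|v-v^*\|$ and $e'=\|w-v^*\|$:

$$
\|\nabla^2\tilde E(w)\|\le c(\varepsilon+e'),\qquad \|\nabla\tilde E(w)\|\le c(\varepsilon+e')e', \tag{7}
$$

$$
\|\nabla^2E_v\|\le c(\varepsilon+e),\qquad \|\nabla E_v(w)\|\le c(\varepsilon+e)(e+e'), \tag{8}
$$

$$
\|\nabla E_v(w)-\nabla\tilde E(w)\|\le c\big(\|w-v\|+\tilde\sigma(v)\big)\|w-v\| . \tag{9}
$$

By Definition 1, for any differentiable $E$ and any $w\in B(v^*,\varrho)$,

$$
w\text{ is a KKT point of }L_0+\langle Ju,\cdot\rangle+E\iff w\in S\big(u+J\nabla E(w)\big). \tag{10}
$$

**Proposition 1.** *There are $\delta,\varepsilon_0>0$ and $c_1\ge c_0$ such that the following hold for every $\varepsilon$-perturbation with $\varepsilon\le\varepsilon_0$, where $\mathcal B=B(v^*,2c_1\varepsilon)$.*

*(a) If $v_0\in B(v^*,\delta)$, then Algorithm 1 is well defined, and $v_k\in\mathcal B$ for all iterates with $k\ge\log_2\log_2(1/\varepsilon)$.*

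*(b) If $v_k\in\mathcal B$, then $v_{k+1}\in\mathcal B$ and $\tilde\sigma(v_{k+1})=O(\varepsilon^2)$.*

*(c) The KKT points in Lemma 1(b) lie in $\mathcal B$.*

*Proof.* Take $\eta\le\min\{\eta_0,\varrho,1/(4c_0c)\}$ and put $c_1=\max\{3c_0,2c_0c\}$. Suppose that $\varepsilon,e\le\eta$ and that $w\in B(v^*,\eta)$ is a KKT point of $L_v$. By (4), (8) and (10),

$$
e'\le c_0\varepsilon+c_0c(\varepsilon+e)e+\tfrac12e',\qquad\text{and hence}\qquad e'\le c_1(\varepsilon+e^2). \tag{11}
$$

In the same way, (7) shows that every KKT point of $\tilde L$ in $B(v^*,\eta)$ lies in $B(v^*,2c_0\varepsilon)$.

Choose $\delta\le\min\{\eta/3,\nu/2,1/(4c_1)\}$ so that Lemma 1 applies with this $\eta$, and put $\varepsilon_0=\delta/(2c_1)$. Then (c) follows.

By (11), the errors $e_k=\|v_k-v^*\|$ satisfy $e_{k+1}\le\max\{2c_1\varepsilon,2c_1e_k^2\}$. Thus the iterates remain in $B(v^*,\delta)$, and they remain in $\mathcal B$ once they enter it. Induction gives

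$$
e_k\le\max\big\{2c_1\varepsilon,\ 2^{-2^k}/(2c_1)\big\},
$$

which proves (a). The residual estimate in (b) follows from (3) and (9). ∎

Proposition 1 says nothing about convergence inside $\mathcal B$. For that we need the structure of $S$.

We use two standard facts from semialgebraic geometry [9]. A semialgebraic set admits a compatible cylindrical decomposition into finitely many $C^2$ cells. Also, the topological boundary of a semialgebraic subset of $\mathcal V$ has dimension less than $N$. The idea of bounding a derivative by fixing the sign of the next derivative is known in tame geometry; see [14].

**Lemma 2.** *There are a closed semialgebraic set $\Delta\subset\mathcal V$, with $0\in\Delta$ and $\dim\Delta<N$, and a constant $c_2\ge1$ with the following property. Let $u\notin\Delta$ and $\|u\|\le\varepsilon$, and put*

$$
D=\operatorname{dist}(u,\Delta),\qquad t=c_2\varepsilon/D .
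$$

*Then there are finitely many $C^2$ maps $s_1,\dots,s_q:B(u,D/2)\to B(v^*,2c_0\varepsilon)$ that, with*

$$
V_j(u')=L_0(s_j(u'))+\langle Ju',s_j(u')\rangle,
$$

*satisfy the following.*

*(a) The set $S(u')$ consists of the $q$ distinct points $s_j(u')$.*

*(b) Each $s_j$ is $t$-Lipschitz, and $\nabla V_j=Js_j$.*

*(c) For all $j$ and all $u'\in B(u,D/4)$,*

$$
V_j(u')-V_1(u')\ge\frac{\|s_j(u')-s_1(u')\|^2}{4t}.
$$

*Proof.* Let $\Theta=\mathbb R^n\times K^*$. If $w\in S(u)$, then $\zeta=-J\nabla L_0(w)-u$ belongs to $\mathcal N_\Theta(w)$. Therefore $w=\mathcal P_\Theta(w+\zeta)$, and $(u,w)$ is a semialgebraic function of $w+\zeta\in\mathcal V$. The graph of $S$ is thus a semialgebraic set of dimension at most $N$.

Take a $C^2$ cylindrical decomposition of $\mathcal V\times\mathcal V$ compatible with this graph. Over each open cell of the $u$-space, the graph is a disjoint union of graphs of finitely many $C^2$ semialgebraic maps $s_j$.

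Fix orthonormal coordinates on $\mathcal V$. On each open cell, consider the finitely many continuous semialgebraic functions

$$
\frac{\partial^2[s_j]_l}{\partial u_i^2}\qquad\text{and}\qquad V_i-V_j\quad(i\ne j). \tag{12}
$$

Let $\Delta$ be the union of the origin, the complement of the open cells, and the boundaries of the zero sets of the functions (12). This set is closed and semialgebraic, and $\dim\Delta<N$.

Now let $u\notin\Delta$ with $\|u\|\le\varepsilon$, and let $\Omega$ be the open ball with center $u$ and radius $D$. It is connected and misses $\Delta$, so it lies in one open cell. This gives (a). Each function in (12) either vanishes identically on $\Omega$ or has a constant strict sign there. Since $D\le\|u\|\le\varepsilon$, estimate (4) gives $\|s_j-v^*\|\le2c_0\varepsilon$ on $\Omega$.

Let $u'\in B(u,D/2)$. On the segment through $u'$ of half-length $D/4$ in the $i$-th coordinate direction, $[s_j]_l$ is convex or concave. Its derivative at $u'$ therefore lies between the difference quotients over the two halves of the segment. Hence

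$$
\Big|\frac{\partial[s_j]_l}{\partial u_i}(u')\Big|\le\frac{4c_0\varepsilon}{D/4},
$$

and $s_j$ is $t$-Lipschitz with $c_2=16Nc_0$.

To differentiate $V_j$, write $s_j(u')=(x(u'),\lambda(u'))$. The KKT conditions give $\nabla L_0(s_j(u'))+Ju'=(0,-Y)$ with $Y\in K$ and $\langle Y,\lambda(u')\rangle=0$. The function $u''\mapsto\langle Y,\lambda(u'')\rangle$ is nonnegative and vanishes at $u'$, so its derivative at $u'$ is zero. The chain rule now yields $\nabla V_j=Js_j$ on $\Omega$. This completes (b).

In particular, $\nabla(V_i-V_j)\ne0$ for $i\ne j$, so $V_i-V_j$ has a constant strict sign on $\Omega$. Number the maps so that $V_1$ is the smallest.

Fix $j\ne1$ and $u'\in B(u,D/4)$. Put $\phi=V_j-V_1$ and $\gamma=\|\nabla\phi(u')\|=\|s_j(u')-s_1(u')\|$. Since $\gamma\le4c_0\varepsilon$, the point $u''=u'-\nabla\phi(u')/(2t)$ lies in $B(u,D/2)$. On this ball $\nabla\phi$ is $2t$-Lipschitz, so

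$$
0<\phi(u'')\le\phi(u')-\frac{\gamma^2}{4t}.
$$

This proves (c). ∎

By (7) and (8), there is a constant $M$ such that $E=\tilde E$, and $E=E_v$ for every $v\in\mathcal B$, satisfy

$$
\|\nabla E\|\le M\varepsilon^2\ \text{ on }\mathcal B,\qquad \nabla E\text{ is }M\varepsilon\text{-Lipschitz on }\mathcal B. \tag{13}
$$

The next lemma is the key step. It shows that such a remainder preserves the branches $s_j$ and does not change which branch has the least value. The gap $V_j-V_1$ can be much smaller than the size of $E$, so a uniform bound on $E$ would not suffice. The proof uses the cancellation of all first-order terms in $E$.

**Lemma 3.** *In the setting of Lemma 2, let $\varepsilon\le\varepsilon_0$ and $D\ge5c_2M\varepsilon^2$. Let $E$ satisfy (13), and put $\mathcal L=L_0+\langle Ju,\cdot\rangle+E$. Then the following hold.*

*(a) The function $\mathcal L$ has exactly $q$ KKT points $w_1(E),\dots,w_q(E)$ in $\mathcal B$. The point $w_j(E)$ is the unique solution in $\mathcal B$ of $w=s_j(u+J\nabla E(w))$.*

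*(b) $\mathcal L(w_j(E))>\mathcal L(w_1(E))$ for $j\ne1$.*

*(c) If $E'$ also satisfies (13) and $w_j'=w_j(E')$, then*

$$
\|w_j(E)-w_j'\|\le\tfrac54t\,\|\nabla E(w_j')-\nabla E'(w_j')\| .
$$

*Proof.* Put $\theta=tM\varepsilon$. The assumption on $D$ gives $\theta\le1/5$ and $M\varepsilon^2\le D/4$. Thus $w\mapsto s_j(u+J\nabla E(w))$ maps $\mathcal B$ into itself and is a $\theta$-contraction.

Let $w_j$ be its fixed point and put $u_j=u+J\nabla E(w_j)$. By (10) and Lemma 2(a), the points $w_j$ are exactly the KKT points of $\mathcal L$ in $\mathcal B$. If $w_i=w_j$, then $u_i=u_j$ and $s_i(u_i)=s_j(u_i)$, so $i=j$. This proves (a).

Item (c) follows from

$$
\|w_j-w_j'\|\le t\|\nabla E(w_j)-\nabla E'(w_j')\|\le\theta\|w_j-w_j'\|+t\|\nabla E(w_j')-\nabla E'(w_j')\| .
$$

For (b), fix $j\ne1$ and put $\gamma=\|w_j-w_1\|>0$. Then $\|u_j-u_1\|\le\theta\gamma/t$. Since $Ju_i=Ju+\nabla E(w_i)$, we have

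$$
\mathcal L(w_i)=V_i(u_i)+E(w_i)-\langle\nabla E(w_i),w_i\rangle\qquad(i=1,j).
$$

Lemma 2(b) gives

$$
V_1(u_j)\ge V_1(u_1)+\langle w_1,\nabla E(w_j)-\nabla E(w_1)\rangle-\frac{\theta^2\gamma^2}{2t}.
$$

Combining these relations, we obtain

$$
\begin{aligned}
\mathcal L(w_j)-\mathcal L(w_1)\ge{}&V_j(u_j)-V_1(u_j)-\frac{\theta^2\gamma^2}{2t}\\
&-\big[E(w_1)-E(w_j)-\langle\nabla E(w_j),w_1-w_j\rangle\big].
\end{aligned}
$$

By (13), the bracket is at most $\theta\gamma^2/(2t)$. Also,

$$
\|s_j(u_j)-s_1(u_j)\|\ge\gamma-t\|u_j-u_1\|\ge(1-\theta)\gamma .
$$

Lemma 2(c) therefore yields

$$
\mathcal L(w_j)-\mathcal L(w_1)\ge\Big(\frac{(1-\theta)^2}{4}-\frac{\theta+\theta^2}{2}\Big)\frac{\gamma^2}{t}\ge\frac{\gamma^2}{25t}>0 .
$$

This proves (b). ∎

We can now prove the main result.

**Theorem 1.** *Suppose that (A1)–(A3) hold. Let $\delta$, $\varepsilon_0$ and $\mathcal B$ be as in Proposition 1, and let $\Delta$ be as in Lemma 2. There are $C,c_3>0$ such that the following hold for every $\varepsilon$-perturbation with $0<\varepsilon\le\varepsilon_0$ whose defect satisfies*

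$$
\operatorname{dist}(u,\Delta)\ge C\varepsilon^2. \tag{14}
$$

*(a) The perturbed problem has exactly one global minimizer $\bar x$ within $B(x^*,\nu)$. This minimizer has exactly one multiplier $\bar\lambda$, and $\bar v=(\bar x,\bar\lambda)\in\mathcal B$.*

*(b) For every $v\in\mathcal B$ with $\tilde\sigma(v)>0$, problem $\mathrm Q(v)$ has exactly one global solution $v_+$. It satisfies*

$$
\|v_+-\bar v\|\le\kappa\|v-\bar v\|^2\le\tfrac12\|v-\bar v\|,\qquad \kappa=\frac{c_3\,\varepsilon}{\operatorname{dist}(u,\Delta)} .
$$

*Consequently, from every $v_0\in B(v^*,\delta)$, Algorithm 1 either stops at a KKT point of the perturbed problem or converges quadratically to $\bar v$.*

*Proof.* Take $C\ge5c_2M$, so that Lemma 3 applies, and put $\bar v_j=w_j(\tilde E)$.

By Lemma 1(b) and Proposition 1(c), a global minimizer within $B(x^*,\nu)$ exists. Together with any of its multipliers, it forms one of the points $\bar v_j$. Each $\bar v_j$ is feasible, with objective value $\tilde L(\bar v_j)$. Lemma 3(b) forces $j=1$, which proves (a) with $\bar v=\bar v_1$.

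Let $v\in\mathcal B$. By Lemma 1(a) and Proposition 1(b), every global solution of $\mathrm Q(v)$ is one of the points $w_j(E_v)$. All these points satisfy the constraint $\|\xi\|\le\nu$, because $\mathcal B$ has diameter $4c_1\varepsilon\le\nu$. By (2), their objective values in (6) are $L_v(w_j(E_v))$. Lemma 3(b) again forces $j=1$, so $v_+=w_1(E_v)$.

Since $\tilde\sigma(\bar v_j)=0$ and $\tilde\sigma$ is uniformly Lipschitz, $\tilde\sigma(v)=O(\|v-\bar v_j\|)$. Lemma 3(c) and (9) then give a constant $c_3$ such that

$$
\|w_j(E_v)-\bar v_j\|\le\kappa\|v-\bar v_j\|^2\qquad(j=1,\dots,q). \tag{15}
$$

Finally, put $C=\max\{5c_2M,128c_1c_3\}$. Then (14) gives $\kappa\operatorname{diam}\mathcal B\le1/32$, and (b) follows from (15) with $j=1$. The last assertion follows from (b) and Proposition 1. ∎

**Remark 2.** The conclusion is not tied to solving the subproblem globally. Suppose that Step 2 chooses a KKT point of $\mathrm P(v_k)$ nearest to $v_k$. That point lies in $B(v^*,3\delta)$, so (11) and Proposition 1 remain valid.

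Assume (14), and for $v_k\in\mathcal B$ put $a_k=\min_j\|v_k-\bar v_j\|$. By (15), $\|v_{k+1}-v_k\|\le2a_k$. If $v_{k+1}=w_j(E_{v_k})$, then (15) also gives $\|v_k-\bar v_j\|\le2\|v_{k+1}-v_k\|\le4a_k$. Hence

$$
a_{k+1}\le16\kappa a_k^2\le a_k/2 .
$$

Unless the algorithm stops, the iterates therefore converge quadratically to one of the KKT points $\bar v_j$.

The proofs also remain valid if the stabilization parameter is any number in $[0,\tilde\sigma(v_k)]$. The value zero gives the ordinary SQSDP method, with $\mu$ taken to be a Lagrange multiplier of the subproblem.

We next measure the set excluded by (14). Passing from a distance to ill-posedness to a probability estimate follows Demmel [6]. We use a theorem of Wongkew [18]: for a nonzero real polynomial on $\mathbb R^N$, there is $c'$ such that, for $0<\eta\le\varepsilon$, the points of $B(0,\varepsilon)$ within distance $\eta$ of its zero set have volume at most $c'\eta\varepsilon^{N-1}$.

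**Corollary 1.** *Suppose that (A1)–(A3) hold.*

*(a) There is $c_4$ such that the following holds for $\varepsilon\le\varepsilon_0$. If $u$ in problem (5) is uniformly distributed on $B(0,\varepsilon)$, then the conclusions of Theorem 1 hold with probability at least $1-c_4\varepsilon$. Moreover, $\operatorname{Prob}(\kappa>s)\le c_4/s$ for all $s>0$.*

*(b) There is a nonzero homogeneous polynomial $\pi_0$ on $\mathcal V$ with the following property. Consider a family of $O(\tau)$-perturbations with defects $u(\tau)=\tau\omega+o(\tau)$, where $\pi_0(\omega)\ne0$. Then the conclusions of Theorem 1 hold for all small $\tau>0$, with $\kappa$ bounded independently of $\tau$.*

*Proof.* Since $\dim\Delta<N$, some nonzero polynomial $\pi$ vanishes on $\Delta$. Wongkew's theorem gives $\operatorname{Prob}(\operatorname{dist}(u,\Delta)\le\eta)=O(\eta/\varepsilon)$, and this bound is trivial when $\eta>\varepsilon$. Taking $\eta=C\varepsilon^2$ and $\eta=c_3\varepsilon/s$ proves (a).

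Let $\pi_0$ be the nonzero homogeneous part of $\pi$ of lowest degree. If $u_i\in\Delta$, $\tau_i\downarrow0$ and $u_i/\tau_i\to\omega$, then $\pi_0(\omega)=0$. Thus $\pi_0(\omega)\ne0$ implies

$$
\liminf_{\tau\downarrow0}\frac{\operatorname{dist}(u(\tau),\Delta)}{\tau}>0,
$$

which proves (b). ∎

In case (b), the $k$-th iterate from $v_0=v^*$ has error $O(\tau^{2^k})$. This is the same order as under strong regularity.

## 5 Nonconvergence of Algorithm 1

We now show that the exceptional set cannot be removed, and that its relative volume has the correct order. Let $n=3$, $m=0$, $d=2$ and $x=(a,b,z)$, and consider

$$
\text{minimize}\ \ \tfrac12a^2+\tfrac12b^2+\psi(x)\qquad\text{subject to}\quad
\begin{bmatrix}a+z&b\\ b&a-z\end{bmatrix}\succeq O, \tag{16}
$$

where $\psi$ is one of

$$
\psi_1(x)=\tfrac13z^3,\qquad \psi_2(x)=\tfrac12az^2-\tfrac2{15}|z|^3 .
$$

The point $v^*=0$ is a KKT point. The operator $A$ is onto, so constraint nondegeneracy and (A1) hold. The form in (A2) is $a^2+b^2$, which is positive on the nonzero points of the critical cone $\{a\ge\sqrt{b^2+z^2}\}$. Both functions $\psi$ satisfy (A3). The strong SOSC fails along the $z$-axis.

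**Theorem 2.** *For either choice of $\psi$, there are $c_5,\varepsilon_1>0$ such that, for each $0<\varepsilon\le\varepsilon_1$, some set $\mathcal U\subset B(0,\varepsilon)$ with*

$$
\operatorname{vol}\mathcal U\ge c_5\,\varepsilon\operatorname{vol}B(0,\varepsilon)
$$

*has the following property. If $u\in\mathcal U$ and Algorithm 1 is applied to the canonical perturbation of (16) with $v_0=v^*$, then the iterates do not converge, and $\tilde\sigma(v_k)\ge\varepsilon^2/32$ for all $k\ge1$.*

*For $\psi=\psi_2$, every subproblem $\mathrm P(v_k)$ is convex, and the same conclusion holds whichever of its KKT points is chosen.*

*Proof.* Let $\Lambda=[0.6,0.9]$ for $\psi_1$ and $\Lambda=[0.05,0.1]$ for $\psi_2$. For small $\tau>0$, let $\mathcal U$ consist of all $u=(r,T)\in\mathbb R^3\times\mathbb S^2$ with

$$
r=(-\alpha,\ r_2,\ \beta\alpha^2),\qquad \alpha\in[\varepsilon/4,\varepsilon/2],\quad \beta\in\Lambda,\quad |r_2|\le\tau\alpha,\quad \|T\|\le\tau\alpha .
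$$

For fixed small $\tau$, this set lies in $B(0,\varepsilon)$ and has volume of order $\varepsilon^7$. Since $N=6$, this is the required volume. By Proposition 1, all iterates lie in $\mathcal B$.

*The limit of one step.* Consider any sequence of steps $v\mapsto v_+$ with $v\in\mathcal B$ along which $\varepsilon\to0$ and $\tau\to0$. After passing to a subsequence, we may assume that $\beta$ converges and that $x/\alpha\to\hat x$ and $x_+/\alpha\to\hat x_+$. We keep the name $\beta$ for its limit.

Let $\psi[\hat x]$ be the second-order Taylor polynomial of $\psi$ at $\hat x$. We claim that

$$
\hat x_+=(1,0,\zeta),\quad\text{where $\zeta$ minimizes}\quad \chi(s)=\beta s+\psi[\hat x](1,0,s)\quad\text{over }[-1,1]. \tag{17}
$$

Fix the matrix variable in $\mathrm Q(v)$ at its optimal value $Z_+$. Since $X$ is linear, $x_+$ minimizes the second-order model of the perturbed objective over

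$$
\{x'\in B(x,\nu)\,;\ X(x')+T'\succeq O\},\qquad T'=T+\tilde\sigma(v)(Z_+-Z)=o(\alpha).
$$

Both functions $\psi$ are positively homogeneous of degree three. With $x'=\alpha\xi$, the model is therefore, up to a constant,

$$
\alpha^2\Big[\tfrac12(\xi_1-1)^2+\tfrac12\xi_2^2+\frac{r_2}{\alpha}\xi_2\Big]+\alpha^3\Big[\beta\xi_3+\psi[x/\alpha](\xi)\Big].
$$

The point $\xi=(1,0,0)$ is eventually feasible. Comparison with it shows that $\hat x_+=(1,0,\zeta)$, and feasibility gives $|\zeta|\le1$.

Now keep the first two coordinates of $x_+/\alpha$ and replace the third by any $s\in(-1,1)$. The new point is eventually feasible and has the same first bracket. Comparing the second brackets and passing to the limit proves (17).

The KKT conditions of the subproblem give $\nabla_x\tilde L(v_+)=\nabla\psi(x_+)-\nabla\psi[x](x_+)$. Hence the third component of $\nabla_x\tilde L(v_+)/\alpha^2$ tends to

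$$
R=\partial_z\psi(1,0,\zeta)-\big(\chi'(\zeta)-\beta\big).
$$

*The cycles.* Put $I_1=[-1.01,-0.99]$, $I_2=[0.99,1.01]$ and $I_3=[0.04,0.25]$. Define the disjoint boxes

$$
\Gamma_i=[0.99,1.01]\times[-0.01,0.01]\times I_i\qquad(i=1,2,3).
$$

Write $\hat x=(a,b,z)$. If $\hat x=0$, then $\chi(s)=\beta s$, so $\zeta=-1$ and $|R|\ge0.6$ for both choices of $\psi$.

For $\psi_1$, we have $\chi'(s)=\beta-z^2+2zs$ and $R=(\zeta-z)^2$. There are three cases.

- If $\hat x\in\Gamma_1$, then $\chi$ is concave and $\chi(1)-\chi(-1)=2(\beta-z^2)<0$. Thus $\zeta=1$.
- If $\hat x\in\Gamma_2$, then $\zeta=(z^2-\beta)/(2z)\in(0.04,0.21)$.
- If $\hat x\in\Gamma_3$, then $\chi'\ge0.6-0.0625-0.5>0$ on $[-1,1]$. Thus $\zeta=-1$.

In each case $R>1/2$.

For $\psi_2$, we have

$$
\chi'(s)-\beta=(1-a)z+0.4\,z|z|+(a-0.8|z|)s .
$$

Let $\hat x\in\Gamma_1\cup\Gamma_2$ and $|s|\le1$. The right-hand side then has the sign of $z$, and its absolute value is at least $0.392-0.0101-0.218>0.16>\beta$. Therefore $\zeta=-\operatorname{sign}z$. Since $\partial_z\psi_2(1,0,\zeta)=0.6\zeta$, we also get $|R|\ge0.6$.

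In all cases, $\hat x_+$ lies in the interior of the next box of the pattern

$$
0\to\Gamma_1\to\Gamma_2\to\Gamma_3\to\Gamma_1\quad(\psi=\psi_1),\qquad
0\to\Gamma_1\to\Gamma_2\to\Gamma_1\quad(\psi=\psi_2),
$$

and $|R|>1/2$.

It follows that there are fixed $\tau,\varepsilon_1>0$ such that, for $\varepsilon\le\varepsilon_1$ and $u\in\mathcal U$, every step from $v\in\mathcal B$ with $x/\alpha$ in this pattern moves to the next box and satisfies $\tilde\sigma(v_+)\ge\alpha^2/2$. Otherwise we could take a sequence of violating steps with $\varepsilon,\tau\to0$, and its limit would contradict the computations above.

Since $\tilde\sigma(v^*)\ge\alpha>0$, induction shows that the algorithm never stops and that $x_k/\alpha$ visits the boxes periodically. The residual bound follows from $\alpha\ge\varepsilon/4$.

*Convexity for $\psi_2$.* The Hessian of the objective at $x=(a,b,z)$ is

$$
\begin{bmatrix}1&0&z\\0&1&0\\z&0&a-0.8|z|\end{bmatrix}.
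$$

It is positive semidefinite at $x=0$. For small $\varepsilon$, it is positive definite on $\alpha\Gamma_1\cup\alpha\Gamma_2$, where $a-0.8|z|\ge0.18\alpha>z^2$. Thus each $\mathrm P(v_k)$ is convex, and its KKT points form its convex solution set.

This set contains the solutions of $\mathrm Q(v_k)$, and all its points with $\|\xi\|\le\nu$ solve $\mathrm Q(v_k)$. Those points satisfy $\|\xi\|\le4c_1\varepsilon$, which is less than $\nu$ for small $\varepsilon$. By convexity, $\mathrm P(v_k)$ has no other solutions. Hence every choice of a KKT point gives a run of Algorithm 1. ∎

## 6 Concluding remarks

We have determined how far the convergence theorem of [20] survives a perturbation of the data. Under the SRCQ and the SOSC, a warm-started stabilized SQSDP method always reaches a residual of order $\varepsilon^2$. It then converges quadratically unless the defect lies within $O(\varepsilon^2)$ of a fixed semialgebraic set of lower dimension. For uniformly distributed canonical perturbations, the worst-case failure probability is of exact order $\varepsilon$. The residual level $\varepsilon^2$ cannot be improved either.

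Corollary 1(a) lets both the cost and the right-hand side vary. If only the cost is perturbed, all defects may lie in $\Delta$, and Theorem 1 then gives no information. Determining the failure probability for such structured perturbations remains open.
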